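\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Optimal Almost Sure Slopes of the Approximate and Robust Simple Regrets on H\"older Functions with an Interior Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To interpret a performance measure, one needs to know which scores are attainable under it. The \emph{Approximate Simple Regret} and the \emph{Robust Simple Regret} reward a noisy optimizer for good points that it has visited, or recommended during a polylogarithmic window, even if it cannot identify them. Astete-Morales, Cauwet and Teytaud studied the log-log slopes of these regrets for several algorithms, mainly on the sphere function.

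We determine the best almost sure slope that an algorithm can guarantee, under additive Gaussian noise, on every fixed $\beta$-H\"older function on $[0,1]^d$ with an interior global minimizer. The function may be non-convex and its minimum degenerate. For both regrets the slope is $-\beta/d$ if $\beta\le2$, and
\[
-\min_{r\in\{0,\dots,d\}}\ \frac{2\beta\,(2\beta+d+r(\beta-2))}{(2\beta+d-r)\,(2d+r(\beta-2))}
\]
if $\beta>2$. One algorithm attains it for all $\beta$, with constants that depend on the function, and a matching lower bound holds for all algorithms. For $\beta>2$, this slope equals the optimal \emph{noise-free} slope exactly when $d\ge2\beta-5+2/\beta$.
\end{abstract}

\section{Introduction}

A noisy optimization algorithm produces \emph{search points}, where the objective function is evaluated, and \emph{recommendations}, which are its guesses of the optimum. The \emph{Simple Regret} ($SR$) is the excess fitness of the current recommendation. Testbeds often prefer a non-increasing substitute. The \emph{Approximate Simple Regret} ($ASR$) retains the best search point so far. The \emph{Robust Simple Regret} ($RSR$) retains the best short run of consecutive recommendations.

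Astete-Morales, Cauwet and Teytaud \cite{act} showed that these substitutes can rank algorithms differently from $SR$. The best $ASR$ slopes that they report are $-1$, for a modified Shamir algorithm on quadratic functions, and $-1/2-2/d$, for an Evolution Strategy with ``fake'' offspring on the sphere, under convergence assumptions. We ask how far such slopes can be improved when any algorithm is allowed and the function is only assumed to be smooth, with an interior minimum. As in \cite{act}, the function is fixed and the number $n$ of evaluations tends to infinity.

For $SR$ the exponents are known. On $\beta$-H\"older functions the minimax rate is $n^{-\beta/(2\beta+d)}$ up to logarithmic factors \cite{wbs,paquier}, against $n^{-\beta/d}$ without noise \cite{novak}. Strong convexity gives rates whose exponent does not depend on $d$ \cite{fabian,chen,pt,shamir}. The noisy lower bounds in these works concern a single recommended point, so they do not apply to $ASR$, which scores the best of $n$ points. Recent work on list estimation \cite{zlatanov,merhav} shows that $k$ candidates reduce a squared error by a factor of order $k^{-2/d}$. It treats a finite-dimensional parameter and observations that are not chosen adaptively.

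We find the optimal almost sure slope of $ASR$ and $RSR$ for every $\beta$ and $d$. For $\beta>2$ it results from a competition between $d+1$ shapes of minimum: valleys that are quadratic in $r$ directions and flat in the others. The hardest valley can have an intermediate dimension. When $d$ is large compared with $\beta$, the entirely flat shape is the hardest, and noise then has no effect on the optimal slope.

The main difficulty is to show that no other degenerate minimum is harder than these valleys. For this we attach weights to the minimum in the manner of Catlin's multitype \cite{catlin,kolar}; a related invariant appears in resolution of singularities \cite{atw}. We then bound the volume of the set of points that noisy data cannot distinguish from a singularity with those weights.

Several other ingredients are borrowed. Evaluating points only to improve $ASR$, and repeating recommendations to transfer the gain to $RSR$, are ideas of \cite{act}. Successive elimination with local polynomial estimates is used in \cite{wbs}. Interleaving countably many algorithms goes back to Levin \cite{levin}. Our lower bound combines a local tilt as in \cite{chen,pt} with a hidden bump, and superposes infinitely many scales as in individual lower bounds for regression \cite{agk}.

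\section{Framework and Regrets}

This section defines the problem and the regrets, then states the results.

\subsection{Noisy optimization of smooth functions}

Let $D=[0,1]^d$, $\beta>0$ and $\ell=\lceil\beta\rceil-1$. A function is in $C^\beta$ if it is $\ell$ times continuously differentiable and its derivatives of order $\ell$ are H\"older continuous with exponent $\beta-\ell$. Let $\FF_\beta$ be the set of $F\in C^\beta(D)$ having at least one global minimizer $x^*$ in the interior of $D$. We write $F^*=F(x^*)$.

At time $n$ the algorithm chooses $x_n\in D$ and observes
\[
y_n=F(x_n)+\vartheta\,\omega_n,
\]
where the $\omega_n$ are independent standard Gaussian variables and $\vartheta\ge0$ is fixed. It then recommends $\tilde x_n\in D$. Both choices are measurable functions of the available observations and of an independent random seed.

\subsection{Regrets and slopes}

Following \cite{act}, let $SR_n=F(\tilde x_n)-F^*$ and
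\[
ASR_n=\min_{k\le n}F(x_k)-F^*,\qquad
RSR_n=\min_{k\le n}\ \max_{\max(0,k-L(k))<l\le k}SR_l .
\]
Throughout, the window $L(k)$ is a positive integer that grows at most polylogarithmically. The \emph{slope} of a regret $R$ is
\[
s(R)=\limsup_{n\to\infty}\frac{\log R_n}{\log n},\qquad\text{with }\log0=-\infty .
\]

\subsection{General results: the optimal slope is $-a^*$}

Let $\beta>2$. For $r\in\{0,\dots,d\}$ and $m=d-r$, define the increasing function
\begin{equation}\label{eq:E}
E_r(a)=\frac{ma}{\beta}+r\Big(\frac a2-\frac{\beta-1}{2\beta+m}\Big).
\end{equation}
The solution of $E_r(a)=1$ is
\[
a_r=\frac{2\beta\,(2\beta+d+r(\beta-2))}{(2\beta+d-r)\,(2d+r(\beta-2))}.
\]
In particular $a_0=\beta/d$. We set $a^*=a^*(\beta,d)=\min_r a_r$. For $\beta\le2$ we set $a^*=\beta/d$.

\begin{theorem}[Attainable slope]\label{thm:up}
There is an algorithm, depending only on $d$, such that for all $\beta>0$, $F\in\FF_\beta$ and $\vartheta\ge0$, almost surely,
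\[
s(ASR)\le-a^*(\beta,d)\quad\text{and}\quad s(RSR)\le-a^*(\beta,d).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:low}
Fix $\beta>0$, $\vartheta\ge0$ and any algorithm. Each of the following holds almost surely for some fixed $F\in\FF_\beta$.
\begin{enumerate}
\item[(i)] If $\vartheta>0$, then $s(ASR)\ge-a^*$ and $s(RSR)\ge-a^*$.
\item[(ii)] With or without noise, $s(ASR)\ge-\beta/d$ and $s(RSR)\ge-\beta/d$.
\item[(iii)] If $\vartheta>0$, then $s(SR)\ge-\beta/(2\beta+d)$.
\end{enumerate}
\end{theorem}

The theorems are proved in Sections~\ref{sec:up} and~\ref{sec:low}. Items (ii) and (iii) are fixed-function forms of the known minimax bounds, included for comparison. Table~\ref{tab} gives some values.

\begin{remark}
Eq.~\eqref{eq:E} has the following interpretation. Take a valley with $m$ flat directions. It is covered by $h^{-m}$ cells of side $h$, and each cell needs $h^{-2\beta}$ evaluations, so $n$ evaluations resolve the scale $h=n^{-1/(2\beta+m)}$. The floor of the valley is then known within $h^{\beta-1}$. Reaching regret $\e$ by guessing requires precision $\e^{1/\beta}$ along the valley and $\e^{1/2}$ across it. This takes $\e^{-m/\beta}(h^{\beta-1}\e^{-1/2})^r$ guesses, which is $n^{E_r(a)}$ for $\e=n^{-a}$.
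\end{remark}

\begin{corollary}[When noise does not affect the slope]\label{cor}
Let $\beta>2$. The best almost sure slope of $ASR$ or $RSR$ that can be guaranteed on $\FF_\beta$ is the same with and without noise if and only if $d\ge2\beta-5+2/\beta$.
\end{corollary}

\begin{proof}
Without noise the best slope is $-\beta/d$. The lower bound is Theorem~\ref{thm:low}(ii). For the upper bound, interpolate $F$ on every dyadic cube of side $2^{-j}$ and evaluate a minimizer of the piecewise interpolant, for $j=1,2,\dots$. Stage $j$ costs $O(2^{dj})$ evaluations and has error $O(2^{-\beta j})$. The recommendations of Section~\ref{sec:alg} transfer this to $RSR$.

With noise the best slope is $-a^*$. For $r\ge1$, the inequality $a_r\ge\beta/d$ means $E_r(\beta/d)\le1$, that is, $(\beta-2)(2\beta+m)\le2d(\beta-1)$. The most restrictive case is $m=d-1$, which gives $(\beta-2)(2\beta-1)\le\beta d$.
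\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{rrcccc}
\toprule
&& $SR$ with noise & \multicolumn{2}{c}{$ASR$, $RSR$ with noise} & $ASR$, $RSR$\\
\cmidrule{4-5}
$\beta$ & $d$ & (lower bound) & optimal slope & hardest $r$ & without noise\\
\midrule
3 & 2 & $-3/8$ & $-3/2$ & 0 & $-3/2$\\
4 & 2 & $-2/5$ & $-7/4$ & 2 & $-2$\\
4 & 3 & $-4/11$ & $-13/10$ & 1 & $-4/3$\\
10 & 10 & $-1/3$ & $-10/11$ & 3 & $-1$\\
10 & 16 & $-5/18$ & $-5/8$ & 0 & $-5/8$\\
\bottomrule
\end{tabular}
\caption{Almost sure slopes on $\FF_\beta$.}\label{tab}
\end{table}

\section{Search by Singularity Type}\label{sec:up}

Our algorithm looks for points where the right derivatives vanish. To see why, take $F(x)=|x-x^*|^4$ and $\beta>4$. Function values known within $h^\beta$ locate $x^*$ within $h^{\beta/4}$. Second derivatives known within $h^{\beta-2}$ locate it within $h^{\beta/2-1}$, which is smaller. For a general minimum, we first have to decide which derivatives to test, and in which coordinates.

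\subsection{Weights and coordinates}\label{sec:geo}

In this subsection $\beta>2$ is rational and $F\in\FF_\beta$ is fixed. Constants $C,c>0$ may depend on $F$ and may change from line to line.

A \emph{weight vector} is a vector $w$ with
\[
\tfrac12\ge w_1\ge\dots\ge w_d\ge\tfrac1\beta .
\]
The monomial $z^\gamma$ has degree $|\gamma|$ and \emph{weight} $\wt\gamma=\sum_jw_j\gamma_j\ge|\gamma|/\beta$. Let $r$ be the number of $w_j$ larger than $1/\beta$, and let $m=d-r$. We split $\{1,\dots,r\}$ into \emph{blocks}, the maximal intervals on which $w_j$ is constant. The last index of a block is a \emph{block end}.

Let $\XX$ be the finite-dimensional space of polynomial maps $\xi:\R^d\to\R^d$ such that every monomial of $\xi_j$ has weight less than $w_j$. Let
\[
\GG=\{\id+\xi:\ \xi\in\XX\}.
\]
The component $\xi_j$ involves only variables of weight less than $w_j$, so each $g\in\GG$ can be inverted from the last coordinate to the first. Substituting $g$ into a monomial gives that monomial plus monomials of smaller weight. Hence $\GG$ is a group under composition. It contains the translations, and its operations are polynomial in the coefficients. We write $\XX_i$ and $\GG_i$ for the same objects on $\R^i$ with weights $w_1,\dots,w_i$.

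A \emph{chart} is a polynomial map $\Theta:\R^d\to\R^d$ with $\Theta(0)=x^*$ and invertible differential at $0$. Let $P_\Theta$ be the Taylor polynomial of degree $\ell$ of $F\circ\Theta-F^*$ at $0$. The chart is \emph{admissible} for $w$ if all monomials of $P_\Theta$ have weight at least $1$. In that case, $H_i$ denotes the sum of the terms of $P_\Theta$ that have weight exactly $1$ and involve only $z_1,\dots,z_i$.

\begin{lemma}[Normal form]\label{lem:nf}
There are a rational weight vector $w$, a polynomial map $\Phi$ with rational coefficients and $g^*\in\GG$ such that $\Phi\circ g^*$ is an admissible chart and, for every block end $i$,
\begin{equation}\label{eq:rigid}
\xi\cdot\nabla H_i\ne0\quad\text{for all }\xi\in\XX_i\setminus\{0\}.
\end{equation}
\end{lemma}

The four lemmas of this subsection are proved in the supplementary material below. Fix $w,\Phi,g^*$ as in Lemma~\ref{lem:nf}. For $g$ near $g^*$, put
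\[
\pi(g)=\Phi(g(0)),\qquad c_\gamma(g)=\partial^\gamma(F\circ\Phi\circ g)(0),\qquad
\Gamma=\{\gamma:0<\wt\gamma<1\}.
\]
Every $\gamma\in\Gamma$ satisfies $|\gamma|\le\ell$ and $c_\gamma(g^*)=0$. The next lemma says that approximate vanishing of these derivatives determines $g(0)$, one block at a time.

\begin{lemma}[Rigidity]\label{lem:rig}
There are a compact neighbourhood $U$ of $g^*$ and a constant $C_0$ with the following property. Let $i$ be a block end and $\Delta>0$. Let $g,\tilde g\in U$ satisfy $g(0)_j=\tilde g(0)_j$ for all $j>i$. Assume that
\[
|c_\gamma(g)|,\ |c_\gamma(\tilde g)|\le\Delta^{1-\wt\gamma}
\]
for all $\gamma$ supported in $\{1,\dots,i\}$ with $\frac12\le\wt\gamma<1$. Then $|g(0)_j-\tilde g(0)_j|\le(C_0\Delta)^{w_i}$ for every $j$ in the block of $i$.
\end{lemma}

We shrink $U$ so that, on a fixed ball around $0$ and uniformly in $g\in U$, the maps $\Phi\circ g$ are injective, take values in the interior of $D$ and have Jacobian bounded away from $0$. The functions $F\circ\Phi\circ g$ are then bounded in $C^\beta$ on this ball. Let $V$ be a closed box in the space of coefficients, with rational corners, such that $g^*\in\operatorname{int}V$ and $V\subset\operatorname{int}U$. Define
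\[
B_t=\{z\in\R^d:|z_j|\le t^{w_j}\text{ for all }j\},\qquad g_z=g(z+\cdot)\in\GG .
\]

\begin{lemma}[Boxes]\label{lem:box}
There are $t_0,C_1>0$ with the following property. Let $0<t\le t_0$, and let $g\in V$ satisfy $|c_\gamma(g)|\le t^{1-\wt\gamma}$ for all $\gamma\in\Gamma$. Then, for every $z\in B_t$, we have $g_z\in U$ and
\[
|c_\gamma(g_z)|\le C_1t^{1-\wt\gamma}\quad(\gamma\in\Gamma),\qquad
|F(\pi(g_z))-F(\pi(g))|\le C_1t .
\]
The set $\Phi(g(B_t))=\{\pi(g_z):z\in B_t\}$ has diameter at most $C_1t^{1/\beta}$ and volume at least $t^{w_1+\dots+w_d}/C_1$.
\end{lemma}

For $W\in\{U,V\}$, define the set of \emph{candidates}
\[
S_W(K,\e,h)=\big\{\pi(g):g\in W,\ |c_\gamma(g)|\le K(\e^{1-\wt\gamma}+h^{\beta-|\gamma|})\ \text{ for all }\gamma\in\Gamma\big\}.
\]
The first term of the tolerance accounts for the target regret $\e$. The second accounts for the estimation error at resolution $h$.

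\begin{lemma}[Size of the set of candidates]\label{lem:size}
For each $K>0$ there is $C$ such that, whenever $0<h\le1$ and $0<\e\le h^\beta$:
\begin{enumerate}
\item[(a)] $\vol S_U(K,\e,h)\le C\prod_{i\le r}\max(\e^{w_i},h^{2\beta w_i-1})$;
\item[(b)] if $h$ is a power of $1/2$, then $S_V(K,\e,h)$ meets at most $Ch^{-m}$ closed dyadic subcubes of $D$ of side $h$.
\end{enumerate}
\end{lemma}

The exponent $2\beta w_i-1$ in (a) is affine in $w_i$. This will reduce all singularities to the two extreme weights $1/2$ and $1/\beta$.

\subsection{The algorithm}\label{sec:alg}

A \emph{parameter} is a tuple $(\beta,w,\Phi,V,K)$. It consists of a rational $\beta>2$, a rational weight vector, a rational polynomial map, a closed rational box in $\GG$ and a positive integer. It determines $\ell,m,\Gamma$ and $\pi$ without reference to $F$. There are countably many parameters. Algorithm~\ref{alg} describes one run with a given parameter.

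\begin{algorithm}[ht]
\caption{Run number $J$ with parameter $(\beta,w,\Phi,V,K)$.}\label{alg}
\begin{algorithmic}[1]
\State $h\gets2^{-J}$,\quad $N\gets h^{-(2\beta+m)}$,\quad $\e\gets\min(h^\beta,N^{-a^*(\beta,d)})$,\quad $\mathcal A_0\gets\{D\}$
\For{$j=0,\dots,J$, with $h_j=2^{-j}$}
 \For{each cube $Q\in\mathcal A_j$}
  \State Average $\lceil J^2h_j^{-2\beta}\rceil$ evaluations at each node of the regular grid of $(\ell+1)^d$ points in $Q$
  \State $p_Q\gets$ the interpolant of the averages, of degree $\le\ell$ in each variable
  \State $R_Q\gets$ the set of $\pi(g)\in Q$ with $g\in V$ and, for all $\gamma\in\Gamma$,
  \[
  |\partial^\gamma(p_Q\circ\Phi\circ g)(0)|\le K\big(\e^{1-\wt\gamma}+h_j^{\beta-|\gamma|}\big)
  \]
 \EndFor
 \State $\mathcal A_{j+1}\gets$ the dyadic children of the cubes $Q\in\mathcal A_j$ with $R_Q\ne\emptyset$
\EndFor
\State $R\gets\bigcup_{Q\in\mathcal A_J}R_Q$
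\State If $\vol R>0$, evaluate $\lceil JN\rceil$ independent uniform points of $R$\label{line:fake}
\end{algorithmic}
\end{algorithm}

Each run makes a finite, nonzero number of evaluations. Membership in $R_Q$ is a semialgebraic condition on the point and the averages, so all steps are measurable. The values observed in Line~\ref{line:fake} are never used, like those of the fake offspring in \cite{act}.

The full algorithm has one \emph{thread} per parameter, which performs the runs $J=1,2,\dots$ in order. One additional thread performs uniform Random Search. We number the threads $q=1,2,\dots$ and give thread $q$ the times $n\equiv2^{q-1}\pmod{2^q}$. Each thread thus receives a fixed positive fraction of the evaluations.

For the recommendations, let $\tau_0=0$ and $\tau_k=\tau_{k-1}+\lceil\exp\sqrt{\log k}\,\rceil$. We set $\tilde x_n=x_k$ for $\tau_{k-1}<n\le\tau_k$. This point is available because $n\ge k$.

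\subsection{Approximate and Robust Simple Regrets: slope at most $-a^*$}

\begin{proposition}\label{prop}
Let $\beta>2$ be rational and $F\in\FF_\beta$. Take $w,\Phi,V$ as in Section~\ref{sec:geo}, and $K$ large enough. For all large $J$, with probability at least $1-Ce^{-cJ}$, run $J$ uses at most $CJ^2N$ evaluations and evaluates a point $x$ with $F(x)-F^*\le C_1N^{-a^*}$.
\end{proposition}

\begin{proof}
\emph{Estimation.} The run computes at most $C2^{dJ}$ averages. Given the past, an average at level $j$ has error above $h_j^\beta$ with probability at most $2\exp(-J^2/(2\vartheta^2))$, and with probability $0$ if $\vartheta=0$. We work on the event that no such error occurs, which has probability at least $1-Ce^{-J}$.

Let $Q\in\mathcal A_j$, and let $P$ be the Taylor polynomial of degree $\ell$ of $F$ at the centre of $Q$. The polynomial $p_Q-P$ is $O(h_j^\beta)$ on the grid. Rescaling to the unit cube and using equivalence of norms gives $|\partial^\alpha(p_Q-P)|\le Ch_j^{\beta-|\alpha|}$ on $Q$ for $|\alpha|\le\ell$. Taylor's theorem gives the same bound for $F-P$. By the chain rule, for $\gamma\in\Gamma$ and $g\in V$ with $\pi(g)\in Q$,
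\begin{equation}\label{eq:est}
|\partial^\gamma(p_Q\circ\Phi\circ g)(0)-c_\gamma(g)|\le K_0h_j^{\beta-|\gamma|},
\end{equation}
where $K_0$ does not depend on $K$ or $J$. Take $K\ge\max(K_0,C_1)$.

\emph{Elimination.} Let $T=\Phi(g^*(B_\e))$. For large $J$ we have $\e\le t_0$ and $g^*_z\in V$ for all $z\in B_\e$. Lemma~\ref{lem:box}, with $g=g^*$ and $t=\e$, shows that $F-F^*\le C_1\e$ on $T$. Together with \eqref{eq:est}, it also gives
\[
T\cap Q\ \subset\ R_Q\ \subset\ S_V(2K,\e,h_j)\qquad(Q\in\mathcal A_j).
\]
By the first inclusion and induction, each $\mathcal A_j$ covers $T$, and $T\subset R$. By the second inclusion and Lemma~\ref{lem:size}(b), $|\mathcal A_j|\le Ch_j^{-m}$. The number of evaluations is therefore at most
\[
CJ^2\sum_{j\le J}h_j^{-2\beta-m}+\lceil JN\rceil\le CJ^2N .
\]

\emph{Guessing.} Lemmas~\ref{lem:box} and~\ref{lem:size}(a) give
\begin{equation}\label{eq:ratio}
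\frac{\vol R}{\vol T}\le C\,\e^{-m/\beta}\prod_{i\le r}\max\big(1,\ h^{2\beta w_i-1}\e^{-w_i}\big).
\end{equation}
We claim that this is at most $CN$. If $\e=h^\beta$, every factor of the product equals $1$, and the bound is $Ch^{-m}\le CN$.

Otherwise $\e=N^{-a}$ with $a=a^*$, and the right side of \eqref{eq:ratio} is $CN^E$, where
\[
E=\frac{ma}\beta+\sum_{i\le r}\max(0,\varphi(w_i)),\qquad
\varphi(t)=at-\frac{2\beta t-1}{2\beta+m}.
\]
The function $\varphi$ is affine, $w_i\in[1/\beta,1/2]$, and $\varphi(1/\beta)<a/\beta$. So each term of the sum is at most $\max(a/\beta,\varphi(1/2))$. Comparing with \eqref{eq:E}, we get
\[
E\le\max(E_0(a),E_r(a))\le1,
\]
since $a\le a_0$ and $a\le a_r$. This proves the claim.

Each point of Line~\ref{line:fake} thus falls in $T$ with probability at least $c/N$. They all miss $T$ with probability at most $e^{-cJ}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
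First let $\beta>2$ be rational. Consider the thread of Proposition~\ref{prop}, and write $N_J$ for the value of $N$ in its run $J$. The sequence $(N_J)$ is geometric. By the Borel--Cantelli lemma, almost surely the conclusion of the proposition holds for all large $J$. The other runs have finite total cost. Hence there are times $k_J\to\infty$ with
\begin{equation}\label{eq:hit}
k_J\le N_J^{1+o(1)},\qquad F(x_{k_J})-F^*\le CN_J^{-a^*}.
\end{equation}
Fix $\delta>0$. For large $n$, take the largest $J$ with $N_J^{1+\delta}\le n$. Then $k_J\le n$, so $ASR_n=O(n^{-a^*/(1+\delta)})$. Letting $\delta\to0$ gives $s(ASR)\le-a^*$.

Next, $\tau_k=k^{1+o(1)}$, and $L(\tau_k)\le\tau_k-\tau_{k-1}$ for large $k$. For such $k$ we have $RSR_{\tau_k}\le F(x_k)-F^*$. The same argument, with $\tau_{k_J}$ in place of $k_J$, gives $s(RSR)\le-a^*$.

If $\beta>2$ is irrational, then $F\in\FF_{\beta'}$ for every rational $\beta'\in(2,\beta)$. The result follows from the continuity of $a^*$ in $\beta$.

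If $\beta\le2$, then $F(x)-F^*\le C|x-x^*|^\beta$, using $\nabla F(x^*)=0$ when $\beta>1$. Divide the Random Search thread into batches of $JN_J$ points, with $N_J=2^{dJ}$. Batch $J$ misses the ball of radius $2^{-J}$ around $x^*$ with probability at most $e^{-cJ}$. So \eqref{eq:hit} holds with $a^*=\beta/d$, and we conclude as before.
\end{proof}

\section{Arbitrary Algorithms}\label{sec:low}

We now construct a random function that is hard for every algorithm at infinitely many budgets.

\subsection{Hitting a random set}

The following is a standard change of measure.

\begin{lemma}\label{lem:cm}
Let $G$ be a fixed function on $D$. Let $(F,A)$ be a random function and a random subset of $D$, independent of the seed and the noise. Suppose that, for every $x\in D$,
\[
\PP(x\in A)\le p,\qquad \E\,(F(x)-G(x))^2\le q .
\]
Run an algorithm on $F$, and consider $k$ points determined by the seed and the first $n$ observations. If $\vartheta>0$, the probability that one of them lies in $A$ is at most
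\[
kp+\sqrt{nq}/(2\vartheta).
\]
If $F=G$ outside $A$, it is at most $(k+n)p$, for any $\vartheta\ge0$.
\end{lemma}

\begin{proof}
When the algorithm is run on $G$, its points are independent of $A$, so the probability in question is at most $kp$.

Let $P_G$ and $P_F$ be the laws of the seed and the first $n$ observations under the two functions. For fixed $F$, the chain rule gives
\[
\mathrm{KL}(P_G\|P_F)=\frac1{2\vartheta^2}\sum_{t\le n}\E_{P_G}(F(x_t)-G(x_t))^2 .
\]
Its mean over $F$ is at most $nq/(2\vartheta^2)$. By the inequalities of Pinsker and Jensen, the mean total variation distance is at most $\sqrt{nq}/(2\vartheta)$.

For the last assertion, run the algorithm on $F$ and on $G$ with the same seed and noise. The runs agree unless the run on $G$ evaluates a point of $A$, which has probability at most $np$.
\end{proof}

\subsection{Approximate and Robust Simple Regrets: slope at least $-a^*$}

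\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parameters.} Fix $r\in\{0,\dots,d\}$, with $r=0$ if $\beta\le2$, and let $m=d-r$. Write $x=(v,u)\in\R^r\times\R^m$. In each dimension, let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $|y|\le1/2$ and to $0$ for $|y|\ge1$. In dimension $0$ all vectors are zero and $\chi=1$.

Step $j\ge1$ uses deterministic exponents $a,\eta>0$ and a deterministic integer $n=n_j$, all chosen below. We shall have $\eta=a/\beta$ if $r=0$, and $a>2(\beta-1)\eta$ if $r\ge1$. Put
\[
\kappa=2^{-j},\quad h=n^{-\eta},\quad\e=n^{-a},\quad b=\e^{1/\beta}\le h,\quad\rho_j=b/4,
\]
and $\rho_0=1/4$. We add the subscript $j$ when needed. By taking $n_j$ large, we ensure that
\[
h\le\rho_{j-1}/2,\qquad \kappa/2\ge n^{-1/j},\qquad
3h^\beta\le\min\Big(\frac{\kappa_{j-1}\e_{j-1}}4,\frac1{n_{j-1}}\Big)\ \text{ if }j\ge2 .
\]
If $r\ge1$, we also ensure that $h^{\beta-1}\le h/4$ and $\kappa\e\le(\kappa h^{\beta-1}/2)^2$.

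\emph{Construction.} Let $(v_0,u_0)$ be the centre of $D$ and $F_0(v,u)=|v-v_0|^2$. At step $j$, draw $u_j$ uniformly in the ball of radius $\rho_{j-1}/2$ around $u_{j-1}$. Independently, draw $\theta\in\R^r$ uniformly in the shell $\kappa h^{\beta-1}/2\le|\theta|\le\kappa h^{\beta-1}$; if $r=0$, let $\theta=0$. Set $v_j=v_{j-1}+\theta$. With $y=v-v_{j-1}$ and $\sigma=\chi(y/h)\chi((u-u_j)/h)$, define
\[
F_j(v,u)=F_{j-1}(v,u)-2\sigma\,\theta\cdot y-\kappa\e\,\chi\big((u-u_j)/b\big).
\]
The first new term displaces the floor of the valley near $u_j$. The second digs a narrower hole there.

We show by induction that $(v_j,u_j)$ is a global minimizer of $F_j$, and that
\begin{equation}\label{eq:inv}
F_j=F_j^*+|v-v_j|^2\quad\text{on }\ \Omega_j=\{|v-v_j|\le\rho_j,\ |u-u_j|\le\rho_j\}.
\end{equation}
This holds for $j=0$. For the inductive step, let $M=F_{j-1}^*-|\theta|^2-\kappa\e$ and $\psi=\kappa\e\,(1-\chi((u-u_j)/b))\ge0$. The support of $\sigma$ lies in $\Omega_{j-1}$. Therefore
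\begin{align*}
F_j-M&=|y-\sigma\theta|^2+(1-\sigma^2)|\theta|^2+\psi&&\text{on }\Omega_{j-1},\\
F_j-M&\ge|\theta|^2+\psi&&\text{outside }\Omega_{j-1}.
\end{align*}
On $\Omega_j$ we have $|y|\le h/2$ and $|u-u_j|\le b/4$, so $\sigma=1$ and $\psi=0$. Hence $\Omega_j\subset\Omega_{j-1}$, $F_j^*=M$, and \eqref{eq:inv} holds.

The same formulas locate the good points. Suppose that $F_j(x)-F_j^*<\kappa\e$. Then $\psi<\kappa\e$, so $|u-u_j|\le b$. If $r\ge1$, then $x\in\Omega_{j-1}$, because $|\theta|^2\ge\kappa\e$. Since $(1-\sigma)^2\le1-\sigma^2$, we get $|v-v_j|\le|y-\sigma\theta|+(1-\sigma)|\theta|\le2\sqrt\e$. Thus $x$ belongs to
\[
A_j=\{|u-u_j|\le b,\ |v-v_j|\le2\sqrt\e\}.
\]

\emph{The limit.} By scaling, $\|F_j-F_{j-1}\|_{C^\beta}\le C2^{-j}$ and $\|F_j-F_{j-1}\|_\infty\le3\kappa h^\beta$. So $F_j$ converges in $C^\beta$ to a function $F$. The points $(v_j,u_j)$ converge to a minimizer of $F$ in $\Omega_0$, hence $F\in\FF_\beta$. Moreover,
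\[
\|F-F_j\|_\infty\le3h_{j+1}^\beta\le\min(\kappa_j\e_j/4,\ 1/n_j).
\]
With the notation of step $j$, it follows that
\begin{equation}\label{eq:out}
F-F^*\ge\kappa\e/2\ge n^{-a-1/j}\quad\text{outside }A_j .
\end{equation}

\emph{Probability of a hit.} Condition on the first $j-1$ steps and apply Lemma~\ref{lem:cm} with $G=F_{j-1}$ and $A=A_j$. Below, $C_j$ is deterministic and depends on $j$ and $\rho_{j-1}$, but not on $n_j$. The densities of $u_j$ and $\theta$ are at most $C_j$ and $C_jh^{-(\beta-1)r}$. Also, $F_j-F_{j-1}$ vanishes unless $|u-u_j|\le h$. We may therefore take
\begin{equation}\label{eq:pq}
p=C_j\,n^{-ma/\beta-r(a/2-(\beta-1)\eta)},\qquad
q=C_j\,n^{-(2\beta+m)\eta}+2n^{-2}.
\end{equation}

For (ii), take $r=0$ and $a=\beta/d+1/j$. Consider the $k=2n$ search points and recommendations up to time $n$. All later perturbations are supported in $\Omega_j\subset A_j$, so $F=F_{j-1}$ outside $A_j$. The probability of hitting $A_j$ is at most $3np$, which tends to $0$ as $n\to\infty$.

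For (i), the case $a^*=\beta/d$ follows from (ii). Otherwise choose $r\ge1$ with $a_r=a^*<\beta/d$. Then $ma_r/\beta<1$, so $E_r(a_r)=1$ implies $a_r/2>(\beta-1)/(2\beta+m)$. Take $a=a^*+1/j$. Choose $\eta>1/(2\beta+m)$ so close to $1/(2\beta+m)$ that
\[
a>2(\beta-1)\eta\quad\text{and}\quad \frac{ma}\beta+r\Big(\frac a2-(\beta-1)\eta\Big)>1 .
\]
By \eqref{eq:pq}, $np$ and $nq$ tend to $0$. So does the probability that one of the same $2n$ points lies in $A_j$.

For (iii), take $r=0$, $a=\beta/(2\beta+d)+1/j$ and the single point $\tilde x_n$. Then $p$ and $nq$ tend to $0$.

In each case, choose $n_j$ so large that the probability of a hit is at most $2^{-j}$. By the Borel--Cantelli lemma, almost surely there is no hit for large $j$. Since $RSR_n\ge\min_{k\le n}SR_k$, Eq.~\eqref{eq:out} gives the stated slopes, along the times $n_j$. By Fubini's theorem, almost every realization of $F$ is a fixed function on which they hold almost surely.
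\end{proof}

\begin{remark}\label{rem:unif}
Theorem~\ref{thm:up} cannot in general be made uniform over a H\"older ball. Let $\vartheta>0$ and $F(x)=cn^{-1/2}|x-\zeta|^2$, with $\zeta$ uniform in $D$. Apply Lemma~\ref{lem:cm} with $G=0$ and with $A$ the ball of radius $cn^{-1/d}$ around $\zeta$. For small $c$, every algorithm has $ASR_n\ge c^3n^{-1/2-2/d}$ with probability at least $1/2$. Yet $a^*$ can exceed $1/2+2/d$: for $\beta=d=10$, the two numbers are $10/11$ and $7/10$.
\end{remark}

\section{Conclusion}

Under additive Gaussian noise, the best almost sure slope of $ASR$ and $RSR$ that can be guaranteed on every $F\in\FF_\beta$ is $-a^*(\beta,d)$.

\textbf{Improvement on earlier slopes.} As $\beta\to\infty$, we have $a_0\to\infty$ and $a_r\to1+2/r$ for $r\ge1$. Theorem~\ref{thm:up} therefore gives a slope at most $-1-2/d$ on every $C^\infty$ function with an interior global minimizer. This improves on all the $ASR$ and $RSR$ slopes tabulated in \cite{act}, without convexity or nondegeneracy. For finite $\beta$, Theorem~\ref{thm:low} shows that no algorithm guarantees more than Theorem~\ref{thm:up}.

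\textbf{Approximations of $SR$.} If $\beta\le2$ or $d\ge2\beta-5+2/\beta$, the optimal slopes of $ASR$ and $RSR$ on $\FF_\beta$ are those of the noise-free problem. The guaranteed slope of $SR$ cannot be better than $-\beta/(2\beta+d)$. In this range, the optimal slopes of the two substitutes do not register the noise at all.

\textbf{Further work.} Our algorithm establishes what is attainable, and it is not practical: it enumerates parameters, and its constants depend on $F$ (Remark~\ref{rem:unif}). It would be useful to reach the same slope with a simple method. We have not treated functions whose minimizers all lie on the boundary, nor determined the factors $n^{o(1)}$.

\section*{Supplementary material}

We say that $\xi\in\XX_i$ has \emph{depth} $\mu$ if, for each $j$, all monomials of $\xi_j$ have weight $w_j-\mu$. Every $\xi\in\XX_i$ is a finite sum of components $\xi^{(\mu)}$ of depths $\mu\in(0,1/2]$. All monomials of $\xi^{(\mu)}\cdot\nabla H_i$ have weight $1-\mu$.

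For $i\le r$, a monomial of weight $1$ in $z_1,\dots,z_i$ has degree at most $1/w_i<\beta$. So truncation at degree $\ell$ never removes it.

\subsection*{Proof of Lemma~\ref{lem:nf} (Normal form)}

\emph{Choice of the weights.} Since $\nabla F(x^*)=0$, every chart is admissible for $(\frac12,\dots,\frac12)$. For a given chart $\Theta$, the weight vectors for which it is admissible form a compact rational polytope. This polytope depends only on the set of monomials present in $P_\Theta$, so only finitely many polytopes occur. As in Catlin's definition, let $w$ be the lexicographically smallest point of their union. It is a vertex of one of them, so it is rational. From now on, admissibility refers to $w$.

\medskip
\emph{Step 1: for every admissible chart and every block end $i$, the polynomial $H_i$ depends on $z_i$.} Suppose that it does not. For small $\delta>0$, put $w'_j=w_j$ for $j<i$ and $w'_j=w_i-\delta$ for $j\ge i$. This is a weight vector, lexicographically smaller than $w$, and $w'_j>w_j$ for $j>i$.

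Passing from $w$ to $w'$, a monomial of $P_\Theta$ loses at most $\ell\delta$ of weight through $z_i$. If its weight was above $1$, it stays above $1$. If its weight was $1$ and it contains some $z_j$ with $j>i$, it gains at least $w_i-\delta-w_{i+1}$, which exceeds the loss. The remaining monomials are those of $H_i$. They do not contain $z_i$, so their weight is unchanged. The chart is thus admissible for $w'$, contradicting the choice of $w$.

\medskip
\emph{Step 2: every admissible chart $\Theta$ satisfies \eqref{eq:rigid}.} Otherwise, let $i$ be the first block end such that $\xi\cdot\nabla H_i=0$ for some nonzero $\xi\in\XX_i$. Different depths contribute different weights, so we may assume that $\xi$ has a single depth. Write $z=(z',u)\in\R^i$, where $u$ is the block ending at $i$. No variable of $\R^i$ has weight below $w_i$. Hence the $u$-components of $\xi$ form a constant vector $\nu$.

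Suppose that $\nu=0$. Then there is a previous block end $i'$, and $\xi=\sum_\alpha u^\alpha\xi_{[\alpha]}(z')$ with $\xi_{[\alpha]}\in\XX_{i'}$. Choose $\alpha$ of minimal degree with $\xi_{[\alpha]}\ne0$. Since $H_i(z',0)=H_{i'}(z')$, the coefficient of $u^\alpha$ in $\xi\cdot\nabla H_i$ is $\xi_{[\alpha]}\cdot\nabla H_{i'}$. It must vanish, contradicting the choice of $i$.

Suppose that $\nu\ne0$. Then $\xi$ has depth $w_i$, and $\xi(0)=(0,\nu)$. The derivation $\xi\cdot\nabla$ lowers weights by exactly $w_i$, so the flow of $\xi$ is given by the finite sums
\[
\phi_t(z)_j=\sum_{k\ge0}\frac{t^k}{k!}(\xi\cdot\nabla)^kz_j .
\]
Let $A$ be an invertible linear map of $\R^i$ that acts only on the last block and sends the $i$-th basis vector to $(0,\nu)$. Define
\[
\Psi(z)=\phi_{z_i}\big(A(z_1,\dots,z_{i-1},0)\big).
\]
All monomials of $\Psi_j$ have weight $w_j$. Also $\Psi(0)=0$, and the differential of $\Psi$ at $0$ is $A$. Extend $\Psi$ to $\R^d$ by the identity on the other coordinates. Then $\Theta\circ\Psi$ is an admissible chart, and its polynomial $H_i$ is $H_i\circ\Psi$. But $H_i$ is constant along the flow, so $H_i\circ\Psi$ does not depend on $z_i$. This contradicts Step 1.

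\medskip
\emph{Step 3: rational coefficients.} Fix an admissible chart $\Theta$, with analytic local inverse $\Theta^{-1}$ near $x^*$. For a polynomial map $\Phi$ close to $\Theta$ and of degree at most $\deg\Theta$, and for small $\xi\in\XX$, put
\[
\Psi=\Theta^{-1}\circ\Phi\circ(\id+\xi).
\]
Let $\Pi(\Phi,\xi)\in\XX$ be obtained by keeping, in the Taylor series of each $\Psi_j$ at $0$, the terms of weight less than $w_j$. The map $\Pi$ is smooth, and $\Pi(\Theta,\xi)=\xi$. By the implicit function theorem, for $\Phi$ near $\Theta$ there is $\xi(\Phi)$ with $\Pi(\Phi,\xi(\Phi))=0$, and $\xi(\Phi)\to0$ as $\Phi\to\Theta$.

Take $\Phi$ rational and close enough to $\Theta$, and let $g^*=\id+\xi(\Phi)$. Then $\Psi(0)=0$, the differential of $\Psi$ at $0$ is invertible, and $\Psi_j$ has only terms of weight at least $w_j$. Substituting $\Psi$ therefore lowers no weight. So $\Phi\circ g^*=\Theta\circ\Psi$ is an admissible chart, and Step 2 applies to it. \qed

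\subsection*{Proof of Lemma~\ref{lem:rig} (Rigidity)}

Suppose that the lemma fails. Then, for some block end $i$, there are sequences $g_k,\tilde g_k\to g^*$ and $\Delta_k>0$ that satisfy the hypotheses but violate the conclusion with $C_0=k$.

\emph{Restriction to a slice.} For $z\in\R^i$, triangularity gives
\[
g_k(z,0)=(g_k'(z),b_k),\qquad\tilde g_k(z,0)=(\tilde g_k'(z),b_k),
\]
with $g_k',\tilde g_k'\in\GG_i$ and the same vector $b_k\in\R^{d-i}$. Put
\[
G_k(z)=F(\Phi(g_k(z,0))),\qquad e_k=(g_k')^{-1}\circ\tilde g_k'\in\GG_i .
\]
Then $e_k\to\id$, and $G_k(e_k(z))=F(\Phi(\tilde g_k(z,0)))$.

\emph{Rescaling.} Let $\lambda_{k,j,\alpha}$ be the coefficient of $z^\alpha$ in $(e_k-\id)_j$, and set
\[
\Lambda_k=\max_{j,\alpha:\ \wt\alpha<w_j}|\lambda_{k,j,\alpha}|^{1/(w_j-\wt\alpha)} .
\]
Then $\Lambda_k\to0$. For $j$ in the block of $i$, the component $(e_k-\id)_j$ is the constant $\tilde g_k(0)_j-g_k(0)_j$. Hence $\Lambda_k>k\Delta_k$.

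Let $T_kz=(\Lambda_k^{w_j}z_j)_{j\le i}$ and $\bar e_k=T_k^{-1}\circ e_k\circ T_k$. The coefficients of $\bar e_k-\id$ are $\lambda_{k,j,\alpha}\Lambda_k^{\wt\alpha-w_j}$, and their largest absolute value is $1$. Along a subsequence, $\bar e_k$ converges to some $\bar e=\id+\xi$ with $\xi\in\XX_i\setminus\{0\}$.

Let $q_k$ be the sum of the terms of weight less than $1/2$ in the Taylor polynomial of $G_k$ at $0$, and put
\[
\bar G_k=\Lambda_k^{-1}(G_k-q_k)\circ T_k .
\]
We claim that $\bar G_k\to H_i$ uniformly on compact sets, together with the derivatives up to order $\ell$. The rescaling multiplies the Taylor coefficient of $z^\gamma$ by $\Lambda_k^{\wt\gamma-1}$, so:
\begin{itemize}
\item the coefficients of weight in $[\frac12,1)$ become at most $(\Delta_k/\Lambda_k)^{1-\wt\gamma}$ in absolute value, which tends to $0$;
\item those of weight $1$ tend to those of $H_i$, because $g_k\to g^*$;
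\item those of weight above $1$ tend to $0$, because they were bounded.
\end{itemize}
For $|\gamma|\le\ell$, the derivative $\partial^\gamma$ of the Taylor remainder of $G_k$ is $O(|z|^{\beta-|\gamma|})$, uniformly in $k$. All weights on $\R^i$ are at least $w_i$. On a compact set, the corresponding derivative after rescaling is therefore
\[
O\big(\Lambda_k^{\wt\gamma-1+w_i(\beta-|\gamma|)}\big)=O\big(\Lambda_k^{\beta w_i-1}\big).
\]
This tends to $0$ because $w_i>1/\beta$, which proves the claim.

\emph{Contradiction.} The polynomial $q_k\circ e_k$ has only monomials of weight less than $1/2$. So, for $\frac12\le\wt\gamma<1$,
\[
\partial^\gamma(\bar G_k\circ\bar e_k)(0)=\Lambda_k^{\wt\gamma-1}c_\gamma(\tilde g_k)\longrightarrow0 .
\]
Passing to the limit, $H_i\circ\bar e$ has no monomial of weight in $[\frac12,1)$.

On the other hand, let $\mu\in(0,\frac12]$ be the smallest depth with $\xi^{(\mu)}\ne0$. In the expansion
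\[
H_i\circ\bar e=H_i+\xi\cdot\nabla H_i+\sum_{|\alpha|\ge2}\frac{\xi^\alpha\,\partial^\alpha H_i}{\alpha!},
\]
the last sum has only monomials of weight at most $1-2\mu$. The part of weight $1-\mu$ is thus $\xi^{(\mu)}\cdot\nabla H_i$, which is nonzero by \eqref{eq:rigid}. Since $1-\mu\in[\frac12,1)$, this is a contradiction. \qed

\subsection*{Proof of Lemma~\ref{lem:box} (Boxes)}

For $t\le1$ and $z\in B_t$ we have $|z|\le\sqrt d\,t^{1/\beta}$. Since $V$ is a compact subset of $\operatorname{int}U$, we get $g_z\in U$ when $t_0$ is small. The bounds on the diameter and the volume follow from the choice of $U$ and from $\vol B_t=2^dt^{w_1+\dots+w_d}$.

Let $G=F\circ\Phi\circ g-F(\pi(g))$, so that $G(0)=0$ and $c_\gamma(g_z)=\partial^\gamma G(z)$ for $\gamma\in\Gamma$. For every $|\alpha|\le\ell$ we have $|\partial^\alpha G(0)|\le Ct^{1-\wt\alpha}$. This is the hypothesis if $\alpha\in\Gamma$, and it follows from boundedness if $\wt\alpha\ge1$. For $\gamma\in\Gamma\cup\{0\}$ and $z\in B_t$, Taylor's theorem gives
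\[
|\partial^\gamma G(z)|\le C\sum_{|\alpha|\le\ell-|\gamma|}t^{1-\wt\gamma-\wt\alpha}\,t^{\wt\alpha}+Ct^{1-|\gamma|/\beta}\le Ct^{1-\wt\gamma},
\]
because $|\gamma|/\beta\le\wt\gamma$. \qed

\subsection*{Proof of Lemma~\ref{lem:size} (Size of the set of candidates)}

(a) Let $Z$ be the compact set of the points $g(0)$, where $g\in U$ satisfies the inequalities that define $S_U(K,\e,h)$. Then $S_U(K,\e,h)=\Phi(Z)$ has volume at most $C\vol Z$.

Let $i$ be a block end and $p=1/w_i<\beta$. Let $\gamma$ be supported in $\{1,\dots,i\}$, with $\lambda=\wt\gamma\in[\frac12,1)$. Then $|\gamma|\le\lambda p$, and
\[
(\beta-\lambda p)-(2\beta-p)(1-\lambda)=(2\lambda-1)(\beta-p)\ge0 .
\]
Hence $h^{\beta-|\gamma|}\le(h^{2\beta-p})^{1-\lambda}$. The bounds required in Lemma~\ref{lem:rig} therefore hold with $\Delta=C\max(\e,h^{2\beta-p})$, where $C$ is chosen so that $C^{1-\wt\gamma}\ge2K$ for all $\gamma\in\Gamma$.

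Consequently, among the points of $Z$ with given coordinates of index above $i$, the coordinates in the block of $i$ lie in a cube of side $C\max(\e^{w_i},h^{2\beta w_i-1})$. Apply Fubini's theorem to the successive projections of $Z$, removing one block at a time and starting with the first. The last $m$ coordinates range over a bounded set. This gives (a).

\medskip
(b) Since $\e\le h^\beta$ and $|\gamma|\le\beta\wt\gamma$, every $g$ in the definition of $S_V(K,\e,h)$ satisfies the hypothesis on $c_\gamma(g)$ in Lemma~\ref{lem:box}, with $t=Ch^\beta$ and a suitable $C\ge1$. If $t>t_0$, then $h$ is bounded below and the claim is trivial. Assume that $t\le t_0$.

Suppose that $S_V(K,\e,h)$ meets $M$ cubes. For each such cube $Q$, choose a corresponding $g$ with $\pi(g)\in Q$, and let $Y_Q=\Phi(g(B_t))$. By Lemma~\ref{lem:box}, there is a constant $K'$ such that
\[
Y_Q\subset S_U(K',h^\beta,h),\qquad \vol Y_Q\ge c\,h^m\prod_{i\le r}h^{\beta w_i}.
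\]
Moreover $Y_Q$ lies within distance $Ch$ of $Q$, so each point belongs to a bounded number of the sets $Y_Q$. Since $2\beta w_i-1\ge\beta w_i$, part (a) gives
\[
M\,c\,h^m\prod_{i\le r}h^{\beta w_i}\le C\vol S_U(K',h^\beta,h)\le C\prod_{i\le r}h^{\beta w_i}.
\]
Hence $M\le Ch^{-m}$. \qed

\end{document}
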